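# Global Convergence of $f$-Divergence Minimization for Mixtures of Two Gaussians with Learned Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fitting a Gaussian mixture by minimizing an $f$-divergence. This covers adversarial training with an optimal discriminator, variational inference and maximum likelihood. Suppose the target has two components with a known common covariance, in any dimension and with arbitrary weights and separation. We show that if the fitted weights are learned, then every local minimizer is exact, for every smooth $f$ with positive curvature and polynomial growth. We also prove that the natural gradient flow, confined to a ball, converges to the target from almost every initialization with any number $k\ge 2$ of fitted components. The landscape result extends to any number of collinear means. In contrast, freezing the weights at their true values creates mode-collapsed local minima for the Jensen–Shannon and reverse Kullback–Leibler objectives.

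## 1 Introduction

Many generative models are trained by minimizing a divergence to a target distribution. With an optimal discriminator, a generative adversarial network (GAN) minimizes the Jensen–Shannon divergence [6], and its variants minimize other $f$-divergences [14]. Variational inference minimizes the reverse Kullback–Leibler (KL) divergence. Both methods suffer from *mode collapse*, in which the fitted model covers only part of the target. The objectives are convex in the density but not in the parameters, so it is unclear when collapse is a true local optimum and when training must eventually leave it.

The basic test case is a mixture of two Gaussians. Li, Madry, Peebles and Schmidt [12] proved that optimal discriminator dynamics converge for this target, in one dimension, with equal weights and the total variation loss. For the likelihood, global guarantees in higher dimensions are known under equal weights or symmetric means [4, 17, 18]. To our knowledge, no global guarantee with a fixed number of fitted components is known for the original GAN objective or for reverse KL, even on the line.

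Our main result gives such a guarantee for all of these smooth objectives and in all dimensions. When the mixing weights are trained together with the means, there are no spurious local minima, and almost every trajectory recovers the target. No separation, balance or over-parameterization is needed. The guarantee concerns the population objective in continuous time, and we do not bound the time needed to leave a collapsed state.

**Technical Contributions.** A general $f$-divergence has no closed-form update, so we work with the Gaussian smoothing of the optimal discriminator. An integration by parts shows that every stationary mixture lies on the line through the true means. On that line, the level sets of the discriminator do not depend on $f$. Counting zeros then shows that an inexact stationary mixture sits exactly at the global maxima of the smoothed discriminator, so any spare component can improve it. These stationary points are not isolated and may have zero weights. We use a cone argument to show that they are avoided, without assuming that trajectories converge.

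**Organization.** Section 2 sets up the problem and reviews related work. Section 3 describes the dynamics, which Section 4 analyzes. Section 5 shows that learning the weights is necessary. Section 6 treats too few components and an unknown covariance. Longer proofs are in the Appendix.

**Notations.** We write $\varphi$ for the standard Gaussian density, $|\cdot|$ for the Euclidean norm, and $B_R$ for the closed ball of radius $R$ at the origin, with $B_\infty=\mathbb R^d$. Zeros of functions are counted with multiplicity. The constant $C$ may change between lines.

## 2 Problem Setup

### 2.1 Target and Fitted Models

The target density on $\mathbb R^d$ is
$$p(x)=\sum_{l=1}^m\pi_l\,\varphi(x-\nu_l),$$
where $m\ge2$, the weights are positive, and the means are distinct and collinear. Collinearity is automatic when $m=2$. A known common covariance reduces to this case by a linear change of variables.

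We place the origin at the mean of $p$. Then $\nu_l=a_le$ for an unknown unit vector $e$. Put $\rho=\max_l|a_l|$ and $P=I-ee^\top$.

The fitted density is
$$q_\theta(x)=\sum_{j=1}^k w_j\,\varphi(x-\mu_j).$$
The parameter $\theta=(w,\mu_1,\dots,\mu_k)$ ranges over the set $\Theta$ on which $w$ is a probability vector and each $\mu_j\in B_R$. Here $\rho<R\le\infty$, and zero weights are allowed. The *atoms* of $\theta$ are the distinct means that carry positive weight. Distinct translates of $\varphi$ are linearly independent, so $q_\theta=p$ exactly when $\sum_jw_j\delta_{\mu_j}=\sum_l\pi_l\delta_{\nu_l}$.

### 2.2 The $f$-Divergence Objective

Let
$$\mathcal F=\{f\in C^2(0,\infty):\ f(1)=0,\ \ 0<f''(t)\le C(t^K+t^{-K})\text{ for some }C,K>0\}.$$
Throughout, $f\in\mathcal F$, and we minimize
$$L(\theta)=\int p\,f(r_\theta)\,dx,\qquad r_\theta=q_\theta/p.$$
By Jensen's inequality $L\ge0$, with equality exactly when $q_\theta=p$.

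**Examples:**

1. *Original GAN:* $f(t)=t\log t-(1+t)\log\frac{1+t}2$.
2. *Variational inference:* $f(t)=t\log t$.
3. *Maximum likelihood:* $f(t)=-\log t$.
4. *All $\alpha$-divergences*, including squared Hellinger and both $\chi^2$ divergences.

Total variation is not smooth and is not covered.

### 2.3 Convergence for Mixtures and Related Work

The closest result for adversarial training is [12], described above. Farnia et al. [5] obtain guarantees for symmetric two-component mixtures with a specially designed discriminator. In variational inference, Lambert et al. [10] introduced gradient flows over Gaussian mixtures, and Huix et al. [7] proved descent and approximation bounds for fixed covariances and weights. Soletskyi et al. [16] studied a bimodal target with the fitted means kept on a sphere. They identified merging means and vanishing weights as the two mechanisms of collapse. Our analysis has to exclude both.

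More is known for the likelihood. Expectation-maximization (EM) converges globally for two equally weighted Gaussians [4, 17], whereas three equally weighted components can produce bad local optima [8]. Xu, Hsu and Maleki [18] discovered that learning the weights removes spurious fixed points when the two means are $\pm\mu$. Global convergence of EM with free weights for univariate mixtures is treated in [22], and we claim no priority for the likelihood on the line. Zhou et al. [21] handle well-separated mixtures using over-parameterization.

Our dynamics are the Wasserstein–Fisher–Rao particle flow of [2, 20]. The global guarantees in those works require a continuum of particles or a sufficiently dense set of them. Here two particles suffice.

## 3 The Training Dynamics

Define
$$F_\theta(\nu)=\int f'(r_\theta(x))\,\varphi(x-\nu)\,dx,\qquad \lambda_\theta=\sum_jw_jF_\theta(\mu_j)=\int q_\theta f'(r_\theta)\,dx.$$
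Differentiation under the integral, justified in Appendix A.1, gives
$$\partial_{w_j}L=F_\theta(\mu_j),\qquad \nabla_{\mu_j}L=w_j\nabla F_\theta(\mu_j).$$
We abbreviate $h_j=F_\theta(\mu_j)-\lambda_\theta$ and $v_j=-\nabla F_\theta(\mu_j)$.

Fix any $\eta>0$ and any finite $R\ge4\rho$. The flow is
$$\dot w_j=-\eta\,w_jh_j,\qquad \dot\mu_j=\Pi_{\mu_j}(v_j).\tag{1}$$
The map $\Pi$ is a Lipschitz projection of the kind used in adaptive control [15]:
$$\Pi_\mu(v)=v-\chi(\mu)\langle v,u\rangle_+\,u,\qquad u=\mu/|\mu|,\qquad \chi(\mu)=(2|\mu|/R-1)_+.$$
It is the identity for $|\mu|\le R/2$ and blocks outward motion at $|\mu|=R$. Along the flow,
$$-\dot L=\eta\sum_jw_jh_j^2+\sum_jw_j\big(|v_j|^2-\chi(\mu_j)\langle v_j,u_j\rangle_+^2\big)\ge0.\tag{2}$$

We call $\theta$ *stationary* if, for every $j$ with $w_j>0$,
$$h_j=0\quad\text{and}\quad v_j=\Lambda_j\mu_j,\qquad\text{where }\Lambda_j\ge0,\text{ and }\Lambda_j=0\text{ if }|\mu_j|<R.\tag{3}$$
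This is the condition for (2) to vanish. For any $\rho<R\le\infty$, it is also a first-order necessary condition for a local minimum of $L$ on $\Theta$.

### 3.1 Connection to Adversarial Training and EM

The objective has the variational form $L=\sup_T\{\mathbb E_{q_\theta}T-\mathbb E_pf^*(T)\}$, where $f^*$ is the convex conjugate of $f$ [14]. The optimal discriminator is $T=f'(r_\theta)$. Thus $F_\theta(\nu)$ is the average penalty that this discriminator gives to a component at $\nu$. In (1), each mean descends this penalty, and the weights follow a multiplicative update.

For $\eta=1$ and $\Pi$ equal to the identity, (1) is the natural gradient flow for the joint law of the label and the sample. For $f=-\log$ and $R=\infty$, the stationary points with positive weights are the fixed points of population EM.

## 4 Analysis of the Dynamics

We first describe the stationary points on the line. We then reduce the general case to this one.

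### 4.1 One Dimensional Case ($d=1$)

The following lemma is the basis of the analysis. Its proof uses variation diminishing [9], a classical tool for mixture likelihoods [13].

**Lemma 4.1 (Inexact Stationary Points).** *Let $d=1$, and let $\theta$ be stationary with $q_\theta\ne p$ and atoms $z_1<\dots<z_n$. Put $g=F_\theta-\lambda_\theta$.*

*(a) Each of the $n+1$ open intervals into which the atoms divide $\mathbb R$ contains a true mean. In particular, $n<m$ and $|z_i|<\rho$.*

*(b) We have $g\le0$, with equality only at the atoms, and $g''(z_i)<0$ for every $i$.*

The proof is in Appendix B.1. By part (b), a component away from the atoms gains weight, and two components near the same atom move apart. This gives convergence from every non-degenerate start.

**Theorem 4.2 (Global Convergence, 1D).** *Let $d=1$ and $k\ge m$. If the initial weights are positive and the initial means are distinct, then $L(\theta_t)\to0$ along (1).*

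The proof is in Appendix B.3.

### 4.2 High Dimensional Case ($d>1$)

Zero counting has no direct analogue in $\mathbb R^d$. The next lemma shows that it is needed only on a line. For the likelihood, a span property of this kind appears in [1], and an identity of the form (4) appears in [19].

**Lemma 4.3 (Stationary Points are 1-Dimensional).** *Every atom of a stationary point lies on $\mathbb Re$.*

*Proof.* Let $\tau_j(x)=w_j\varphi(x-\mu_j)/q_\theta(x)$ and $r=r_\theta$. Since $P\nu_l=0$,
$$P\nabla\log r=\sum_j\tau_jP\mu_j=:y.$$
Integration by parts gives $\nabla F_\theta(\nu)=\int\varphi(x-\nu)\,rf''(r)\,\nabla\log r\,dx$. Hence
$$\sum_jw_j\langle\nabla F_\theta(\mu_j),P\mu_j\rangle=\int q_\theta\,rf''(r)\,|y|^2\,dx.\tag{4}$$
By (3), the left side equals $-\sum_{j:w_j>0}w_j\Lambda_j|P\mu_j|^2\le0$. Since $f''>0$, we get $y\equiv0$, that is, $\sum_jw_j\varphi(x-\mu_j)P\mu_j\equiv0$. Linear independence gives $P\mu_j=0$ whenever $w_j>0$. ∎

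At a stationary point, $r_\theta(x)$ therefore depends only on $\langle x,e\rangle$. If $q_\theta\ne p$, then
$$F_\theta(\nu)-\lambda_\theta=g(\langle\nu,e\rangle),\tag{5}$$
where $g$ has the properties in Lemma 4.1. We identify an atom $ze$ with the number $z$. The next two theorems hold for every $d\ge1$.

**Theorem 4.4 (No Spurious Local Minima).** *Let $k\ge m$ and $\rho<R\le\infty$. Every local minimizer of $L$ on $\Theta$ satisfies $q_\theta=p$.*

*Proof.* Suppose $\theta$ is a local minimizer with $q_\theta\ne p$. It is stationary, so (5) holds.

Suppose $w_j=0$ for some $j$. An arbitrarily small move of $\mu_j$ within $B_R$ leaves $q_\theta$ unchanged and makes $g(\langle\mu_j,e\rangle)<0$. This number is the derivative of $L$ as $w$ moves toward the $j$-th vertex of the simplex. So there are points of smaller loss arbitrarily close to $\theta$, a contradiction.

Suppose two components, say the first two, share an atom $ze$. Move them to $(z+sw_2)e$ and $(z-sw_1)e$. The first derivative of $q$ in $s$ vanishes at $s=0$, so
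$$\frac{dL}{ds}\Big|_{s=0}=0,\qquad \frac{d^2L}{ds^2}\Big|_{s=0}=w_1w_2(w_1+w_2)\,g''(z)<0.$$
This is again a contradiction.

Thus $\theta$ has $k$ atoms, and Lemma 4.1(a) gives $k<m$, contrary to assumption. ∎

We now state the main convergence result.

**Theorem 4.5 (Global Convergence, $d$-Dimensional).** *Let $m=2$ and $k\ge2$. For Lebesgue-almost every $\theta_0\in\Theta$, the flow (1) satisfies*
$$L(\theta_t)\to0\qquad\text{and}\qquad\sum_jw_j(t)\,\delta_{\mu_j(t)}\to\pi_1\delta_{\nu_1}+\pi_2\delta_{\nu_2}\ \text{ weakly}.$$
*If $k=2$, then $\theta_t$ converges to the true parameter up to relabeling, and the convergence is eventually exponential.*

*Proof outline.* The complete proof is in Appendix C. If the loss does not tend to zero, every limit point represents a single Gaussian, by Lemmas 4.1 and 4.3. Two facts then apply.

1. *Growth of weights* (Lemma B.1). At every limit point all means, including those of zero weight, have the same coordinate along $e$.
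2. *Cone expansion* (Lemma C.2). Near such points, differences of trajectories that lie in a certain open cone grow exponentially.

By the second fact, the set of trajectories that remain near the collapsed points has no Lebesgue density point. It is therefore a null set. ∎

The projection serves only to keep the means bounded, as the following corollary shows.

**Corollary 4.6 (No Projection).** *Let $m=2$ and $k\ge2$, and replace $\Pi$ by the identity. For almost every initialization, either the means are unbounded or $L(\theta_t)\to0$.*

*Proof.* A bounded trajectory solves (1) for every large integer $R$. Take the union of the null sets from Theorem 4.5 over these $R$. ∎

## 5 The Role of Learned Weights

One might expect that knowing the true weights makes the problem easier. This fails whenever $f(0+)<\infty$, which includes the original GAN, reverse KL and squared Hellinger objectives.

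**Proposition 5.1 (Collapse with Frozen Weights).** *Suppose $f(0+)<\infty$. Let $p=\frac12\varphi(\cdot-ae)+\frac12\varphi(\cdot+ae)$, $k=2$ and $w=(\frac12,\frac12)$. For all large $a$, the function $(\mu_1,\mu_2)\mapsto L$ has a local minimizer of positive loss with both means within distance $1$ of $ae$. From a nonempty open set of initial means, no continuous path of nonincreasing loss leaves this region.*

The proof is in Appendix D. By Theorem 4.4, these points are no longer local minima once the weights can vary.

## 6 Robustness to the Model Assumptions

The number of components and the covariance may be unknown. When too few components are fitted, none of them is wasted.

**Proposition 6.1 (Too Few Components).** *Let $k<m$. Every local minimizer has $k$ distinct means of positive weight, all on $\mathbb Re$. There is a true mean strictly between any two of them, and one beyond each end.*

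*Proof.* Here $q_\theta\ne p$ for every $\theta$. The proof of Theorem 4.4 shows that there are $k$ atoms. Apply Lemmas 4.3 and 4.1(a). ∎

Next, let the target components share an unknown covariance. We fit $q=\sum_jw_jN(\mu_j,\Sigma)$ with positive weights, unconstrained means and a learned $\Sigma\succ0$.

**Proposition 6.2 (Unknown Covariance).** *Suppose in addition that $f''(t)\le C(t^{-1}+t^{-2})$. At every critical point of $L$ in $(w,\mu,\Sigma)$, either $q=p$ or $q$ has fewer than $m$ distinct means.*

The proof is in Appendix E. The condition holds for Examples 1–3 and for squared Hellinger. For a two-component target, every critical point is thus exact or a single Gaussian. In particular, this classifies the fixed points of population EM with unknown weights, means and common covariance. We do not claim that the single Gaussians are unstable in this larger model.

## 7 Conclusion

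For a mixture of two Gaussians in any dimension, learning the weights removes all spurious local minima of every divergence in $\mathcal F$, and the flow (1) almost always recovers the target. Three questions remain: global convergence times for discrete stochastic updates, convergence of the flow for $m\ge3$ collinear means when $d>1$, and the landscape when the true means are not collinear.

# Appendix

## A Elementary Properties

### A.1 Regularity

Some weight is always at least $1/k$. Hence $|\log r_\theta(x)|\le C(1+|x|)$ on bounded subsets of $\Theta$. By the growth condition on $f$, the integrands defining $L$ and $F_\theta(\nu)$, and all their derivatives used here, are bounded by $e^{C(1+|x|)}\varphi(x)$ locally uniformly in $(\theta,\nu)$.

It follows that $L$ is $C^2$, that $F_\theta$ is smooth in $\nu$, and that all $\nu$-derivatives of $F_\theta$ are $C^1$ in $(\theta,\nu)$. Derivatives at the boundary of $\Theta$ are one-sided. The same bound justifies the integration by parts in Lemma 4.3.

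Write (1) as $\dot\theta=V(\theta)$. The field $V$ is Lipschitz on the compact convex set $\Theta$ and does not point outward. Solutions are therefore unique and exist for all $t\ge0$, and positive weights stay positive. Grönwall's inequality gives $|\theta_t-\theta'_t|\ge e^{-Ct}|\theta_0-\theta'_0|$. So the preimage of a null set under a time-$t$ map is null.

The limit set $\Omega$ of a trajectory is compact and connected. By (2) and LaSalle's principle, every point of $\Omega$ is stationary and has loss $\lim_tL(\theta_t)$.

### A.2 Counting Zeros

We use the following form of the variation diminishing property [9].

**Lemma A.1.** *Let $\xi$ be a signed measure on $\mathbb R$ with $\int e^{sx}d|\xi|(x)<\infty$ for all $s$. Suppose a real polynomial $U$ of degree $N$, with only real roots, makes $U\xi$ a nonzero nonnegative measure. Then $M(s)=\int e^{sx}d\xi(x)$ has at most $N$ real zeros.*

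*Proof.* We have $(\frac d{ds}-x_0)M=e^{x_0s}(e^{-x_0s}M)'$. By Rolle's theorem, this operation lowers the number of zeros by at most one. Applying it for all $N$ roots of $U$ gives a nonzero multiple of $\int Ue^{sx}d\xi$, which has no zeros. ∎

The same bound holds for the convolution of $\xi$ with a Gaussian density of variance $\sigma^2$, whenever that convolution converges absolutely everywhere. Indeed, up to a positive factor and a rescaling of $s$, it is the transform of $e^{-x^2/(2\sigma^2)}\xi$.

## B Analysis for $d=1$

### B.1 Proof of Lemma 4.1

Let $G$ and $G^*$ be the fitted and true mixing measures, and drop the subscript $\theta$. The number $\lambda=\int qf'(r)$ lies in the range of $f'$, so $\lambda=f'(t)$ for some $t>0$. The measure $G-tG^*$ is nonzero, since otherwise $t=1$ and $q=p$. Let $S$ be the number of sign changes among its nonzero coefficients, listed from left to right.

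*Upper bound on the zeros of $g$.* Apply Lemma A.1 with one root of $U$ at each sign change. It shows that $q-tp=(G-tG^*)*\varphi$ has at most $S$ zeros. Since $f'$ is strictly increasing, $f'(r)-\lambda$ has the same sign as $q-tp$. A second application, with roots at the sign changes of $q-tp$, shows that
$$g=(f'(r)-\lambda)*\varphi$$
has at most $S$ zeros. Positive coefficients of $G-tG^*$ occur only at the $n$ atoms, so $S\le2n$.

*Lower bound.* By (3), each atom in $(-R,R)$ is a zero of $g$ of multiplicity at least two.

Suppose $z_n=R$. Then $g(R)=0$ and $g'(R)\le0$. Since $R>\rho$, we have $r(x)\to\infty$ as $x\to+\infty$. So $f'(r)-\lambda$ exceeds a positive constant on a right half-line, and $g(s)>0$ for large $s$. Thus $g$ has at least two zeros in $[R,\infty)$. The case $z_1=-R$ is symmetric. In all cases $g$ has at least $2n$ zeros.

*Conclusion.* The two bounds force $S=2n$. This is possible only if every atom carries a positive coefficient whose neighbors on both sides are negative. Negative coefficients occur only at true means, which proves (a).

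In particular no atom equals $\pm R$. The zeros of $g$ are therefore exactly the atoms, each of multiplicity two. So $g$ has constant sign and $g''(z_i)\ne0$. By (a), $r(x)\to0$ as $x\to+\infty$, so $g(s)<0$ for large $s$. This proves (b). ∎

### B.2 Growth of Weights

The following lemma holds in every dimension. Its escape argument follows an idea of Chizat and Bach [3].

**Lemma B.1.** *Suppose the initial weights are positive and $\lim_tL(\theta_t)>0$. Then for every $\theta\in\Omega$ and every $j$, the number $\langle\mu_j,e\rangle$ is an atom of $\theta$.*

*Proof.* By (5), $h_j\le0$ on $\Omega$, and it suffices to prove that $h_j=0$ there.

The derivative $\dot h_j=Dh_j[V]$ is continuous on $\Theta$. At a stationary point, no weight changes and no mean of positive weight moves. Hence $q_\theta$, $F_\theta$ and $\lambda_\theta$ have zero time derivative, and
$$\dot h_j=-\langle v_j,\Pi_{\mu_j}(v_j)\rangle\le0\quad\text{on }\Omega.$$
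By (5), $v_j$ is parallel to $e$. If $|\langle\mu_j,e\rangle|\le\rho$, then either $\chi(\mu_j)=0$ or $\langle u_j,e\rangle^2\le1/4$, because $R\ge4\rho$. In both cases,
$$\dot h_j\le-\tfrac34\,g'(\langle\mu_j,e\rangle)^2.\tag{6}$$

We claim that for some $\delta_0>0$,
$$\theta\in\Omega,\quad-\delta_0\le h_j(\theta)<0\quad\Longrightarrow\quad\dot h_j(\theta)<0.\tag{7}$$
Otherwise there are points $\theta^i\to\theta$ in $\Omega$ with $h_j(\theta^i)<0$, $h_j(\theta^i)\to0$ and $\dot h_j(\theta^i)=0$. Let $g_i$ be the function in (5) for $\theta^i$. The numbers $s_i=\langle\mu_j^i,e\rangle$ tend to an atom $z$ of $\theta$. Since $|z|<\rho$, (6) gives $g_i'(s_i)=0$ for large $i$.

For large $i$ we also have $g_i''<0$ on a fixed interval around $z$. This interval contains an atom of $\theta^i$, because some component of $\theta$ at $ze$ has positive weight. That atom is the only zero of $g_i'$ in the interval, so it equals $s_i$. Hence $h_j(\theta^i)=0$, a contradiction. This proves (7).

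Fix $\delta\in(0,\delta_0]$. By (7) and compactness, at all sufficiently late times $h_j(\theta_t)=-\delta$ implies $\dot h_j(\theta_t)<0$. So if $h_j\le-\delta$ at one such time, this inequality holds forever after. Then $\dot w_j\ge\eta\delta w_j$ forever, which contradicts $0<w_j\le1$. As $\delta$ is arbitrary, $\liminf_th_j(\theta_t)\ge0$. ∎

### B.3 Proof of Theorem 4.2

All means follow the same time-dependent Lipschitz field. Hence the smallest gap $\Gamma(t)=\min_{i\ne j}|\mu_i(t)-\mu_j(t)|$ stays positive.

Suppose $\lim_tL(\theta_t)>0$. By Lemma B.1, at each point of $\Omega$ the $k$ means lie among fewer than $m\le k$ atoms. Thus $\Gamma(t)\to0$.

Take any times $t_n\to\infty$ and pairs attaining $\Gamma(t_n)$. Along a subsequence, the pair $(i,j)$ is fixed, $\theta_{t_n}$ converges to a point of $\Omega$, and both means converge to an atom $z$ of that point. Near $z$ we have $\chi=0$, and $F''_{\theta_{t_n}}<0$ for large $n$. By the mean value theorem, $\frac d{dt}|\mu_i-\mu_j|>0$ at those times.

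It follows that every closest pair is separating at all sufficiently late times. So $\Gamma$ is eventually increasing, which contradicts $\Gamma\to0$. ∎

## C Proof of Theorem 4.5

Call a trajectory *bad* if its initial weights are positive and $\lim_tL(\theta_t)>0$. We show that bad trajectories start from a null set. The usual stable manifold argument [11] concerns convergence to a single saddle point, so we use an invariant cone argument instead.

### C.1 The Collapsed Set

Let $L_1(\mu)$ be the loss of the single Gaussian $\varphi(\cdot-\mu)$, and put $\ell(z)=L_1(ze)$. Let $\mathcal C$ be the set of $\theta\in\Theta$ for which some $z\in[-\rho,\rho]$ satisfies
$$\ell'(z)=0,\qquad\langle\mu_j,e\rangle=z\ \text{ and }\ w_jP\mu_j=0\quad\text{for all }j.$$
This set is compact, and its points are stationary with $q_\theta\neq p$. By (5), on $\mathcal C$ we have $h_j=0$ and $v_j=0$ for all $j$, and
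$$\nabla^2F_\theta(\mu_j)=-c\,ee^\top,\qquad c=-g''(z)>0.$$
By continuity, $0<c_0\le c\le c_1$ on $\mathcal C$ for some constants $c_0,c_1$.

The integration by parts in Lemma 4.3 shows that $P\nabla L_1(\mu)$ is a positive multiple of $P\mu$. Therefore
$$H:=\nabla^2L_1(ze)=\ell''(z)\,ee^\top+\zeta P\quad\text{for some }\zeta\ge0.$$

For a bad trajectory, Lemmas 4.1, 4.3 and B.1 give $\Omega\subset\mathcal C$, since $m=2$. As $\Omega$ is connected, its values of $z$ form either a point or an interval on which $\ell'=0$. So $\Omega$ lies in one of the countably many compact sets
$$\mathcal K_0=\{\theta\in\mathcal C:\ell''(z)\ge0\},\qquad\mathcal K_N=\{\theta\in\mathcal C:\ell''(z)\le-1/N\},\quad N\ge1.$$
Fix one of them and call it $\mathcal K$.

- For $\mathcal K_0$, put $\gamma=c_0/4$ and $J=-I$.
- For $\mathcal K_N$, put $\gamma=\min\{c_0/4,1/(2N)\}$ and $J=ee^\top-P$.

In both cases,
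$$J(-H-\gamma I)\succeq\gamma I\quad\text{on }\mathcal K.\tag{8}$$

### C.2 Supporting Lemmas

Write an increment as $\Delta=(\alpha,\beta_1,\dots,\beta_k)$, where $\alpha$ changes the weights, $\sum_j\alpha_j=0$, and $\beta_j$ changes $\mu_j$. Put $b=\sum_jw_j\beta_j$, using the weights of the base point.

**Lemma C.1 (Linearization).** *Let $\theta^\circ\in\mathcal K$ be the base point. If $\theta$ and $\theta+\Delta$ lie in $\Theta$ within distance $\delta$ of $\theta^\circ$, then*
$$V(\theta+\Delta)-V(\theta)=(0,\beta_1',\dots,\beta_k')+o(1)|\Delta|,$$
*where $o(1)\to0$ uniformly as $\delta\to0$, and*
$$\beta_j'=c\langle\beta_j,e\rangle e_j+O(|\alpha|+|b|),\qquad\sum_jw_j^\circ\beta_j'=-Hb+O(|\alpha|).\tag{9}$$
*Here $e_j$ is a vector with $|e_j|\le1$ and $\langle e_j,e\rangle\ge3/4$.*

*Proof.* At $\theta^\circ$, all means of positive weight equal $ze$. So the first variations of $q_\theta$ and $F_\theta$ depend only on $(\alpha,b)$. Denote the latter by $\delta F$.

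Since $h_j=0$ and $v_j=0$ for all $j$, we have $Dh_j[\Delta]=\delta F(\mu_j^\circ)-\delta F(ze)$. This vanishes when $w_j^\circ>0$. Hence $D(w_jh_j)=0$ for every $j$, which gives the weight coordinates in the statement.

Next,
$$Dv_j[\Delta]=c\langle\beta_j,e\rangle e-\nabla\delta F(\mu_j^\circ),$$
and the last term is $O(|\alpha|+|b|)$. When $\alpha=0$, the sum $\sum_jw_j^\circ Dv_j[\Delta]$ is the derivative of $-\nabla L_1$ at $ze$ in direction $b$. In general it is therefore $-Hb+O(|\alpha|)$.

It remains to include the projection. The definition of $\Pi$ gives
$$|\Pi_{\tilde\mu}(v)-\Pi_\mu(v)|\le C|v||\tilde\mu-\mu|,\qquad\Pi_\mu(\tilde v)-\Pi_\mu(v)=(I-suu^\top)(\tilde v-v)$$
for some $s\in[0,\chi(\mu)]$. Since $v_j(\theta^\circ)=0$ and $Dv_j$ is uniformly continuous, the expansion holds with
$$\beta_j'=(I-s_ju_j^\circ u_j^{\circ\top})\,Dv_j[\Delta]\quad\text{for some }s_j\in[0,\chi(\mu_j^\circ)].$$
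If $w_j^\circ>0$, then $s_j=0$. If $s_j>0$, then $|\mu_j^\circ|\ge2\rho$, so $\langle u_j^\circ,e\rangle^2\le1/4$. Taking $e_j=(I-s_ju_j^\circ u_j^{\circ\top})e$ proves (9). ∎

Define the quadratic form
$$Q_\theta(\Delta)=\sum_j\big(\langle\beta_j,e\rangle^2-\varepsilon|P\beta_j|^2\big)+K_1\,b^\top Jb-K_2|\alpha|^2,$$
and write $Q_\theta(\cdot,\cdot)$ for the associated symmetric bilinear form. It depends smoothly on $\theta$ through the weights in $b$.

**Lemma C.2 (Cone Expansion).** *There are $\varepsilon,K_1,K_2,\kappa,r_0>0$ such that*
$$Q_\theta\big(\Delta,\,V(\theta+\Delta)-V(\theta)\big)\ge\gamma\,Q_\theta(\Delta)+\kappa|\Delta|^2\tag{10}$$
*whenever $\theta,\theta+\Delta\in\Theta$, $\operatorname{dist}(\theta,\mathcal K)\le r_0$ and $|\Delta|\le r_0$.*

*Proof.* We first bound $Q_{\theta^\circ}(\Delta,(0,\beta'))-\gamma Q_{\theta^\circ}(\Delta)$ from below, for $\theta^\circ\in\mathcal K$ and $\beta'$ as in (9). Put $x_j=\langle\beta_j,e\rangle$ and $y_j=P\beta_j$, and choose $\varepsilon=\gamma/(2c_1)$.

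The first term of $Q$ contributes at least
$$\sum_j\Big[\big(\tfrac34c-\gamma\big)x_j^2-\varepsilon c|x_j||y_j|+\varepsilon\gamma|y_j|^2\Big]-C|\beta|(|\alpha|+|b|).$$
We have $\gamma\le c/4$ and $\varepsilon c|x_j||y_j|\le\frac c4x_j^2+\varepsilon^2c|y_j|^2$. So each bracket is at least $\frac c4x_j^2+\frac{\varepsilon\gamma}2|y_j|^2$. The contribution is thus at least $\kappa_1|\beta|^2-C(|\alpha|^2+|b|^2)$ for some $\kappa_1>0$.

By (8) and (9), the second term contributes at least $K_1\big(\frac\gamma2|b|^2-C|\alpha|^2\big)$. The third contributes $K_2\gamma|\alpha|^2$.

Choose $K_1$ large and then $K_2$ large. The total is at least $\kappa_1|\Delta|^2$, uniformly on $\mathcal K$. Lemma C.1 and continuity of $Q_\theta$ now give (10) with $\kappa=\kappa_1/2$, once $r_0$ is small. ∎

### C.3 Completing the Proof

Since $V=0$ on $\mathcal K$, for any $\epsilon_1>0$ there is a closed neighborhood $\mathcal N$ of $\mathcal K$ in $\Theta$, within distance $r_0$ of $\mathcal K$, on which $|V|\le\epsilon_1$. Let $\mathcal B$ be the closed set of points whose forward trajectories stay in $\mathcal N$. We claim that, for $\epsilon_1$ small enough,
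$$\theta,\ \theta+\Delta\in\mathcal B,\quad|\Delta|<r_0\quad\Longrightarrow\quad Q_\theta(\Delta)\le0.\tag{11}$$

Let $\theta_t$ and $\theta_t+\Delta_t$ be the two trajectories. While $|\Delta_t|\le r_0$, inequality (10) gives
$$\frac d{dt}Q_{\theta_t}(\Delta_t)\ge2\gamma Q_{\theta_t}(\Delta_t)+(2\kappa-C\epsilon_1)|\Delta_t|^2\ge2\gamma Q_{\theta_t}(\Delta_t).$$
The term $C\epsilon_1$ accounts for the motion of the base point. If $Q_\theta(\Delta)>0$, this quantity grows exponentially, so $|\Delta_t|$ reaches $r_0$ while $Q_{\theta_t}(\Delta_t)>0$. At that time the right side of (10) is at least $\kappa r_0^2$, whereas the left side is at most $Cr_0\epsilon_1$. This is impossible for small $\epsilon_1$, which proves (11).

For every $\theta$, the open cone $\{Q_\theta>0\}$ is nonempty. To see this, take $\alpha=0$ and $\beta_j=x_je$ with $x\ne0$ and $\sum_jw_jx_j=0$, which is possible because $k\ge2$. By (11), no point of $\mathcal B$ is a Lebesgue density point of $\mathcal B$. Hence $\mathcal B$ is null.

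A trajectory with $\Omega\subset\mathcal K$ lies in $\mathcal B$ at some integer time. By Appendix A.1, such trajectories start from a null set. There are countably many sets $\mathcal K$, and initializations with a zero weight also form a null set. Thus $L(\theta_t)\to0$ for almost every $\theta_0$. Every limit point then has $q_\theta=p$, so the mixing measures converge.

If $k=2$, exactly two parameters satisfy $q_\theta=p$. Since $\Omega$ is connected, the trajectory converges to one of them. Near that point $\Pi$ is the identity, and (1) is a gradient flow for a positive definite metric. The Hessian of $L$ there is $f''(1)$ times the Fisher information. This matrix is positive definite, because the functions $\varphi(\cdot-\nu_l)$ and their first partial derivatives are linearly independent. The equilibrium is therefore exponentially stable. ∎

## D Proof of Proposition 5.1

Translate so that $p=\frac12\varphi+\frac12\varphi(\cdot+2ae)$, and restrict to $(\mu_1,\mu_2)\in B_1\times B_1$. Write $f(0)=f(0+)$ and $\tilde f=f-f(0)$, so that $L=f(0)+\int p\,\tilde f(q/p)$.

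For each $\epsilon>0$ we have $|\tilde f(t)|\le\epsilon+C_\epsilon t^{K+2}$ for all $t>0$. Since $p\ge\varphi/2$,
$$|p\,\tilde f(q/p)|\le\epsilon p+C_\epsilon e^{C(1+|x|)}\varphi$$
uniformly in $a$ and in the means. As $a\to\infty$, $p\to\varphi/2$ uniformly on compact sets. It follows that $L$ converges uniformly on $B_1\times B_1$ to the continuous function
$$L_\infty=\tfrac12f(0)+\tfrac12\int\varphi\,f(2q/\varphi)\,dx.$$

By Jensen's inequality, $L_\infty$ is minimized only when $q=\varphi$, that is, at $\mu_1=\mu_2=0$. So for large $a$, the value of $L$ at the origin is strictly smaller than its minimum on the boundary of $B_1\times B_1$. This gives an interior local minimizer. It also traps every path of nonincreasing loss that starts near the origin. The loss is positive throughout the region, because neither mean can equal $-2ae$. ∎

## E Proof of Proposition 6.2

The divergence is invariant under invertible affine maps, so we may take the true covariance to be $I$. The assumption on $f$ gives
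$$q\,rf''(r)\le C(p+q),\qquad q|f'(r)|\le C(1+|x|^2)(p+q),$$
locally uniformly in the parameters. These bounds justify the differentiations and the integration by parts below.

*Reduction to a line.* Let $\tau_j(x)$ be the posterior probability of component $j$. For vectors $b_j$ and a matrix $M$, push component $j$ forward by $x\mapsto x+s(b_j+Mx)$. The result is again a mixture with a common covariance. Its derivative at $s=0$ is $-\operatorname{div}(qX)$, where $X=\sum_j\tau_jb_j+Mx$. At a critical point, therefore,
$$\int q\,rf''(r)\,\langle\nabla\log r,X\rangle\,dx=0.$$
The field
$$X=P\nabla\log r=\sum_j\tau_jP\Sigma^{-1}\mu_j+P(I-\Sigma^{-1})x$$
has this form, so it vanishes identically. Its first term is bounded, so $P\Sigma^{-1}=P$. Linear independence then gives $P\mu_j=0$ for all $j$. Thus $\Sigma=\sigma^2ee^\top+P$ for some $\sigma>0$, and the problem is one-dimensional.

*Counting zeros.* Suppose $q\ne p$, and let $z_1,\dots,z_n$ be the atoms. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Define $G$, $G^*$ and $\lambda=f'(t)$ as in Appendix B.1, and put $g=(f'(r)-\lambda)*\varphi_\sigma$.

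Criticality in the weights and means gives $g(z_i)=g'(z_i)=0$. Criticality in $\sigma^2$, together with the heat equation, gives $\int g''\,dG=0$. If $g$ had only $2n$ zeros, the numbers $g''(z_i)$ would be nonzero and of one sign, which is impossible. Hence $g$ has at least $2n+1$ zeros. By Lemma A.1, so does $q-tp$.

We compare this with an upper bound in each of three cases.

- If $\sigma=1$, Appendix B.1 shows that $q-tp$ has at most $2n$ zeros.
- If $\sigma<1$, then $q-tp=\big(G-tG^**\varphi_{\sqrt{1-\sigma^2}}\big)*\varphi_\sigma$. Lemma A.1 with $U=-\prod_i(x-z_i)^2$ gives at most $2n$ zeros.
- If $\sigma>1$, then $q-tp=\big(G*\varphi_{\sqrt{\sigma^2-1}}-tG^*\big)*\varphi$. Lemma A.1 with $U=\prod_l(x-a_l)^2$ gives at most $2m$ zeros.

Only the last case is possible, and it gives $2n+1\le2m$. Hence $n<m$. ∎
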